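# Optimal Link Functions for Importance Sampling without Eigenfunctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The duo-exponential tilting of Fuh, Jia, and Kou (2023) twists the latent process of a Markov random walk through a link function. It remains defined in models that lack the eigenfunction needed for classical exponential tilting. We determine how much variance the best link function can remove in two such classes of models. For the tail probability $z$ of a sum of GARCH(1,1) returns, the smallest second moment over all time-homogeneous samplers driven by the current volatility is $z^{\gamma+o(1)}$. The exponent $\gamma$ solves a two-variable convex program and lies strictly between $\sqrt2$ and $2$. An explicit nonlinear link attains it, whereas nonzero linear links give infinite variance. Adding any fixed number of past innovations to the state keeps the exponent below $2$, and it tends to $\sqrt2$ in the diffusion limit. For time averages of gradient diffusions with a Weibull tail of index $\beta\in(0,1)$, the optimal exponent is $2^{(1+\beta)/2}$ in every dimension.

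*Subject classifications:* Simulation: efficiency; Probability: Markov processes.

## 1. Introduction

Large losses in models with a latent process often come from one large excursion of that process. In a GARCH model, for example, returns are conditionally normal, yet a single burst of volatility gives the cumulative return a power tail. Classical exponential tilting of Markov random walks (Ney and Nummelin 1987, Collamore 2002) is then unavailable, because the required exponential moments are infinite.

Fuh, Jia, and Kou (2023), hereafter FJK, replace the eigenfunction in the classical method by a freely chosen *link function* of two consecutive latent states. Their family needs only one-step exponential moments, and they apply it to a GARCH-type model and to a nonlinear diffusion.

This raises the question we study: when there is no eigenfunction to approximate, how good is the best link function?

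**Motivation and Our Contribution.** Suppose an estimator of a small probability $z$ has second moment $z^{\gamma+o(1)}$. Then $\gamma=1$ for plain Monte Carlo, and $\gamma=2$ means logarithmic efficiency. For uniformly recurrent chains a time-homogeneous sampler achieves $\gamma=2$ (Bucklew et al. 1990), so choosing a link function is only a problem of approximation.

A new obstruction appears when one excursion causes the event. The latent process must climb and then come back, and it passes through the same states in both directions. A link function cannot tell the two directions apart, so what helps the climb raises the likelihood ratio on the return. We compute the best compromise exactly.

First, for GARCH(1,1) sums we find the optimal exponent over all link functions of the volatility, together with a link that attains it (Theorem 1). That link makes high log-volatility driftless. The exponent exceeds $\sqrt2$, and it stays below $2$ when any fixed number of lags is added to the state (Theorem 2). Linear links give infinite variance (Proposition 1). This answers FJK's request for a concrete model in which a nonlinear link is needed.

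Second, for a class of gradient diffusions in $\mathbb R^d$, we show that the optimal exponent over all time-independent drifts is $2^{(1+\beta)/2}$ (Theorem 3). It depends on the model only through the tail index $\beta$, and it interpolates between $\sqrt2$ at $\beta=0$ and the classical value $2$ at $\beta=1$.

**Comparison to Known Inefficiency Results.** The closest result is that of Bassamboo et al. (2007), who show that state-independent samplers are inefficient for level crossing by heavy-tailed random walks. Our samplers may depend on the latent state in any measurable way, and the lower bounds in Theorems 1 and 3 are attained. We use the view of Dupuis and Wang (2004) that the second moment is the value of a game against an auxiliary law. The new step is to choose that law so that its ascent and descent have matching occupation measures.

**Comparison to Work on Heavy-Tailed Markov Models.** Mikosch and Wintenberger (2013) give precise tail asymptotics for GARCH sums. Subexponential deviations of time averages of one-dimensional diffusions were studied by Nickelsen and Touchette (2018) and proved by Bazhba et al. (2022) and Ferré (2024), whose scaling we use. These papers concern the probability rather than the variance of its estimators. Blanchet et al. (2012) and Collamore et al. (2014) give efficient algorithms for perpetuities and for stationary tails of stochastic recursions. The latter stop the tilt at a random time. Our results quantify what is lost without such a device.

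## 2. Basic Setting and Review of Duo-Exponential Tilting

### 2.1. Link functions

Let $X_t$ be a Markov chain with kernel $P(x,dx')$. Let $S_n=Y_1+\dots+Y_n$, where the law of $Y_t$ is determined by $(X_{t-1},X_t)$. Given a link function $k$ and a number $\theta$, the duo-exponential sampler moves the chain with a kernel proportional to
$$e^{k(x,x')}P(x,dx'),$$
and tilts the conditional law of $Y_t$ by $e^{\theta y}$. We absorb FJK's parameter $\eta$ into $k$. Both $k$ and $\theta$ may depend on the horizon and on the level of the event.

FJK's theorem on logarithmic efficiency assumes that, for small $\alpha$, the operator $f\mapsto \mathbb E_x[e^{\alpha Y_1}f(X_1)]$ has a positive eigenfunction bounded away from zero. This forces $\mathbb Ee^{\alpha S_n}$ to grow at most exponentially. In our models $\mathbb P(S_n>cn)$ decays subexponentially for all large $c$, so no such eigenfunction exists for any $\alpha>0$.

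### 2.2. The efficiency exponent

For an event $E$ with $z=\mathbb P(E)$ and a sampling law $\mathbb Q$, the importance sampling estimator has second moment
$$G(\mathbb Q)=\mathbb E\Big[\mathbf 1_E\,\frac{d\mathbb P}{d\mathbb Q}\Big]\ge z^2 .$$

**Definition 1 (Efficiency Exponent).** A family of samplers has exponent $\gamma$ if $G=z^{\gamma+o(1)}$ as $z\to0$.

A fixed relative standard deviation then requires $z^{-(2-\gamma)+o(1)}$ samples. All proofs are in the Electronic Companion.

## 3. Optimal Link Functions for the GARCH Model

### 3.1. The model and the linear link

Let $\varepsilon_t$ be i.i.d. with standard normal density $\varphi$, and let
$$Y_t=\sqrt{X_{t-1}}\,\varepsilon_t,\qquad X_t=\omega+A(\varepsilon_t)X_{t-1},\qquad A(e)=b+ae^2 .$$
Here $X_0=x_0>0$, $\omega,a,b>0$ and $a+b<1$. Write $A=A(\varepsilon_1)$ and $M(s)=\mathbb EA^s$. By convexity there is a unique $\kappa>1$ with $M(\kappa)=1$, and $M<1$ on $(0,\kappa)$.

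The event of interest is $E=\{S_n>B\}$, where $B=n^{\rho+o(1)}$ and $\rho>1/2$. This includes moderate deviations ($\rho<1$) and large deviations ($\rho=1$). Put
$$z_n=\mathbb P(E),\qquad h=n^{1/\kappa},\qquad L=(2\rho-1/\kappa)\log n .$$
Within $n$ steps the variance typically reaches about $h$, and the event needs about $B^2$. Thus $L$ is the logarithmic height that remains to be climbed.

**Definition 2 (Samplers with Memory $m$).** The class $\mathcal Q_m$ consists of the laws under which, for $t>m$, the innovation $\varepsilon_t$ has a positive conditional density
$$q(\,\cdot\mid X_{t-m-1},\varepsilon_{t-m},\dots,\varepsilon_{t-1}).$$
The function $q$ may depend on $n$ and $B$, but not on $t$. The first $m$ innovations have arbitrary positive conditional densities.

Every duo-exponential sampler with latent state $X_t$ belongs to $\mathcal Q_0$. Every one with latent state $(Y_t,X_t)$, which is FJK's choice, belongs to $\mathcal Q_1$.

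**Proposition 1.** *Take the latent state $(Y_t,X_t)$ and the link $\eta_1y'+\eta_2x'$, which defines a kernel only if $\eta_2\le0$. If $(\eta_1,\eta_2)\ne0$, then $G=\infty$ for every $n\ge3$ and $B>0$.*

The case $\eta_2=0$ is the scalar version of the link that FJK derive from the Poisson equation. Their optimality criterion uses the distributional limit of the likelihood ratio, so Proposition 1 does not contradict it. The divergence can also be too remote to appear in an experiment.

### 3.2. The optimal link function

For $u=(u_+,u_-)\in\mathbb R^2$ and $v\in[0,1]$, define
$$D_{u,v}=\sqrt{vA^{u_+}+(1-v)A^{u_-}},$$
and consider the convex program
$$\gamma^*=\frac1\kappa\max\Big\{u_+-u_-:\ \max_{0\le v\le1}\mathbb E D_{u,v}\le1\Big\}.\tag{1}$$

**Lemma 1.** *Program (1) has a solution $u$, and $\gamma^*>\sqrt2$ and $0\le u_-<\kappa<u_+$. At this $u$ the inner maximum is attained at a unique $v\in(0,1)$. With $D=D_{u,v}$ viewed as a function of the innovation,*
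$$r_\pm=\frac{A^{u_\pm}}{D}\,\varphi,\qquad q^*=D\varphi=vr_++(1-v)r_-\tag{2}$$
*are probability densities, and*
$$v\int r_+\log A=-(1-v)\int r_-\log A>0.\tag{3}$$

The densities $r_+$ and $r_-$ describe the ascent and the descent that dominate the second moment. By (3), their mixture $q^*$ gives $\log A$ mean zero.

**Theorem 1.** *As $n\to\infty$, $z_n=e^{-(\kappa+o(1))L}$ and*
$$\inf_{\mathbb Q\in\mathcal Q_0}G(\mathbb Q)=z_n^{\gamma^*+o(1)}.$$
*The exponent $\gamma^*$ is attained by $\theta=0$ and the link function*
$$k^*(x,x')=\tfrac12\,\mathbf 1_{\{x>h\}}\log\Big[v\Big(\frac{x'-\omega}{x}\Big)^{u_+}+(1-v)\Big(\frac{x'-\omega}{x}\Big)^{u_-}\Big].\tag{4}$$

The sampler (4) draws $\varepsilon_t$ from $\varphi$ when $X_{t-1}\le h$ and from $q^*$ otherwise. Both $\gamma^*$ and $q^*$ depend only on $(a,b)$, so one sampler is optimal for all the levels $B$ considered.

### 3.3. Enlarging the latent state

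Past innovations carry information about the direction of travel. To measure its value, let
$$\gamma_m=\limsup_{n\to\infty}\frac{\log\inf_{\mathbb Q\in\mathcal Q_m}G(\mathbb Q)}{\log z_n}.$$

**Theorem 2.** *Fix $m\ge0$.*

*(i) For all parameter values, $\sqrt2<\gamma^*\le\gamma_m<2$.*

*(ii) If $a\downarrow0$ and $b=1-a-\vartheta a^2$ with $\vartheta>0$ fixed, then $\gamma_m\to\sqrt2$.*

The scaling in (ii) is that of Nelson's (1990) diffusion limit. In that limit the best link function needs about $z_n^{-0.586}$ samples, whatever fixed number of lags it sees.

One persistent bit does more than any fixed number of lags. The next proposition adapts the stopped tilt of Siegmund (1976) and Collamore et al. (2014).

**Proposition 2.** *Let $0<s<\kappa$ and $0<\delta<1$. Draw $\varepsilon_t$ from $A^s\varphi/M(s)$ if $X_{t-1}>h$ and $\max_{i<t}X_i\le B^2e^{-\delta L}$, and from $\varphi$ otherwise. Then*
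$$G\le z_n^{(1-\delta)(1+s/\kappa)+o(1)}.$$
*Letting $s\uparrow\kappa$ and $\delta\downarrow0$ sufficiently slowly gives logarithmic efficiency.*

## 4. Optimal Link Functions for Diffusion Processes

Consider
$$dX_t=-\nabla U(X_t)\,dt+dW_t,\qquad X_0=x_0\in\mathbb R^d,\qquad S_T=\int_0^Tf(X_t)\,dt .$$

**Assumption 1.** The potential $U$ is $C^2$ and strongly convex. Outside a ball it equals a function $U_0$ that is positively homogeneous of degree $\nu\ge2$. The function $f$ is continuous, positive away from $0$, and positively homogeneous of degree $p>2\nu-2$.

Let $\pi$ be the stationary law, fix $c>0$, and put
$$E=\{S_T>(\pi(f)+c)T\},\qquad z_T=\mathbb P(E),\qquad \beta=\frac{\nu}{p+2-\nu}\in(0,1).$$

For diffusions, FJK's link adds a linear combination of basis functions of the state to the drift. We allow every basis at once. Let $\mathcal D$ consist of the laws of the nonexplosive diffusions $dX_t=g(X_t)dt+dW_t$ started at $x_0$, where $g$ is measurable and locally bounded. The drift $g$ may depend on $T$ and $c$, and it need not be a gradient.

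**Theorem 3.** *Under Assumption 1, there is $I\in(0,\infty)$ such that $\log z_T\sim-I(cT)^\beta$ as $T\to\infty$, and*
$$\lim_{T\to\infty}\frac{\log\inf_{\mathbb Q\in\mathcal D}G(\mathbb Q)}{\log z_T}=2^{(1+\beta)/2}.$$
*Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. The optimal exponent is attained by the drift*
$$g^*(x)=-\chi\big(U(x)/(\log T)^{2\nu}\big)\,\nabla U(x).\tag{5}$$

As in the GARCH model, the optimal sampler removes the restoring force at high levels and does not push outward.

The exponent has a simple origin. An excursion $\phi$ costs $\frac12\int(|\dot\phi|^2+|\nabla U_0(\phi)|^2)$ in the probability, and $\frac12\int(|\dot\phi|^2+2|\nabla U_0(\phi)|^2)$ in the optimal second moment. A time change by $\sqrt2$ relates the two. It contributes a factor $\sqrt2$ through the cost and a factor $2^{\beta/2}$ through the area.

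For example, for the time average of $|X_t|^p$ with $p>2$ under an Ornstein–Uhlenbeck process, the optimal exponent is $2^{1/2+1/p}$.

## 5. Some Remarks

Our efficiency results are on the logarithmic scale, so they do not rank samplers at a fixed, moderately small probability. For $m\ge1$ we have bounded $\gamma_m$ and found its diffusion limit, but not its exact value. We have not treated multivariate GARCH models or first-passage events.

For algorithm design, the results show that enriching the link function, even by a neural network, cannot give logarithmic efficiency in these models. Proposition 2 shows that, for GARCH, recording whether the excursion has already occurred is enough.

---

# Electronic Companion

## EC.1. Some Tools

Besides textbook results, we use two theorems.

*Prokhorov (1952).* If i.i.d. real variables have a density and a finite variance, their standardized sums converge to the standard normal law in total variation.

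*Borell (1975).* Let $F\subset C([0,T];\mathbb R^d)$ be closed, with Wiener measure at least $1/2$. Let $N(W)$ be the minimum of $\int_0^T|\dot w|^2$ over absolutely continuous $w$ with $w_0=0$ and $W-w\in F$. Then $\mathbb P(N>s)\le e^{-s/2}$ for $s\ge0$. In particular, $\mathbb Ee^{(1-\epsilon)N/2}\le1/\epsilon$ for $0<\epsilon<1$.

For any auxiliary law $R$, a change of measure gives
$$z\ge\mathbb E^R\Big[\mathbf 1_E\frac{d\mathbb P}{dR}\Big],\qquad G(\mathbb Q)\ge\mathbb E^R\Big[\mathbf 1_E\Big(\frac{d\mathbb P}{dR}\Big)^2\frac{dR}{d\mathbb Q}\Big].\tag{EC.1}$$
Here the derivatives are ratios of densities, and the integrands are zero where the density of $\mathbb P$ vanishes. We also use the reverse Markov inequality: if $\Xi\le c_1$ and $\mathbb E\Xi\ge c_0$, then
$$\Pr(\Xi\ge c_0-\delta)\ge\delta/(c_1-c_0+\delta).\tag{EC.2}$$

Constants $C$ do not depend on $n$ or $T$ and may change from line to line. "With high probability" means with probability tending to one. In the GARCH model $X_t\ge\underline x:=\min(\omega,x_0)$, and $a+b<1$ gives
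$$\mathbb E_x\sum_{t<n}X_t\le C(n+x).\tag{EC.3}$$

## EC.2. Proofs for the GARCH Model

### EC.2.1. Proof of Proposition 1

If $\eta_2<0$, the sampler draws $\varepsilon_n$ from a normal density $q$ with variance $(1+2a|\eta_2|X_{n-1})^{-1}$. With positive probability this variance is below $1/2$. The integral of $\varphi^2/q$ over every half-line is then infinite, so $G=\infty$.

If $\eta_2=0$, the log-likelihood ratio of step $t$ is
$$-\eta_1\sqrt{X_{t-1}}\,\varepsilon_t+\tfrac12\eta_1^2X_{t-1}\ge\tfrac14\eta_1^2X_{t-1}-\varepsilon_t^2 .$$
We have $X_2\ge a^2x_0\varepsilon_1^2\varepsilon_2^2$, and $E$ occurs if $\varepsilon_1>B/\sqrt{x_0}$ and all innovations are positive. Hence $G$ is at least a positive multiple of
$$\int_{B/\sqrt{x_0}}^\infty\int_0^\infty\exp\big\{\tfrac14\eta_1^2a^2x_0e_1^2e_2^2-\tfrac32(e_1^2+e_2^2)\big\}\,de_2\,de_1=\infty.\qquad\square$$

### EC.2.2. Proof of Lemma 1

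Since $A\ge b$, all real moments of $A$ are finite, and we may differentiate under the expectation. The function $\Phi(u)=\max_v\mathbb ED_{u,v}$ is convex, because $D_{u,v}$ is log-convex in $u$. Taking $v=0$ and $v=1$ shows that $\{\Phi\le1\}\subset[0,2\kappa]^2$. Also $\Phi(\kappa,\kappa)=M(\kappa/2)<1$. So (1) has a solution.

Let $c=1/\sqrt2$ and $F_v(y)=\sqrt{vy^{1+c}+(1-v)y^{1-c}}$. Differentiation gives
$$\frac{y^2F_v''(y)}{F_v(y)}=\frac{c^2}2-\frac14-\frac{c^2}4\,t(y)^2=-\frac{t(y)^2}8,\qquad t(y)=\frac{vy^c-(1-v)y^{-c}}{vy^c+(1-v)y^{-c}} .$$
As $t$ has at most one zero, $F_v$ is strictly concave. Jensen's inequality gives $\mathbb EF_v(A^\kappa)<F_v(1)=1$ for each $v\in[0,1]$. Thus $\Phi(\kappa+c\kappa,\kappa-c\kappa)<1$, and $\gamma^*>2c=\sqrt2$. Since $u\in[0,2\kappa]^2$ and $u_+-u_->\kappa$, we get $u_-<\kappa<u_+$.

At the solution, $\Phi(u)=1$. Because $u_+\ne u_-$, the map $v\mapsto\mathbb ED_{u,v}$ is strictly concave and has a unique maximizer. By Danskin's theorem $\Phi$ is differentiable at $u$, with
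$$2\nabla\Phi(u)=\Big(v\int r_+\log A,\ (1-v)\int r_-\log A\Big).$$
This gradient is nonzero, since $u$ does not minimize $\Phi$. By optimality it is a positive multiple of $(1,-1)$. This proves (3) and $0<v<1$.

The first-order condition in $v$ now reads $\int r_+=\int r_-$. Both integrals equal one, because $v\int r_++(1-v)\int r_-=\mathbb ED=1$. $\square$

### EC.2.3. A lower bound for all samplers

Let $r_\pm$ now be any even, positive, continuous densities with
$$K_\pm=\int r_\pm\log\frac{r_\pm}\varphi<\infty,\qquad\mu_\pm=\pm\int r_\pm\log A\in(0,\infty).$$
Let $J$ be a random sign with $\Pr(J=\pm)$ proportional to $1/\mu_\pm$. Given $J$, let $e_1,\dots,e_{m+1}$ be i.i.d. with density $r_J$. Define
$$\mathcal I_m=\min_q\mathbb E\log\frac{r_J(e_{m+1})}{q(e_{m+1}\mid e_1,\dots,e_m)},\qquad \mathcal C_m=\sum_\pm\frac{2K_\pm-\mathcal I_m}{\mu_\pm}.\tag{EC.4}$$
The minimum is over conditional densities and is attained by the true one. So $\mathcal I_m$ is the mutual information of $J$ and $e_{m+1}$ given $e_1,\dots,e_m$.

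**Lemma EC.1.** *As $n\to\infty$,*
$$\log z_n\ge-L\sum_\pm\frac{K_\pm}{\mu_\pm}-o(L),\qquad\log\inf_{\mathcal Q_m}G\ge-\mathcal C_mL-o(L).$$

*Proof.* **Step 1: reductions.** Condition $r_\pm$ on $\{1/j\le|e|\le j\}$. As $j\to\infty$, the resulting $K_\pm$, $\mu_\pm$ and $\mathcal I_m$ converge to their original values by dominated convergence. For $\mathcal I_m$, use that it is a difference of two conditional entropies of the binary variable $J$. We may therefore assume that $r_\pm$ are bounded and supported in a compact subset of $\mathbb R\setminus\{0\}$.

Change coordinates to
$$e_t=\operatorname{sgn}(\varepsilon_t)\sqrt{\varepsilon_t^2+\omega/(aX_{t-1})}.$$
Then $X_t=A(e_t)X_{t-1}$ and $Y_t=\operatorname{sgn}(e_t)\sqrt{X_{t-1}e_t^2-\omega/a}$. Under $\mathbb P$, the density of $e_t$ given $X_{t-1}=x$ tends to $\varphi$ as $x\to\infty$, uniformly on the support of $r_\pm$.

A sampler in $\mathcal Q_m$ still has conditional densities of the form $q_t=q(\cdot\mid X_{t-m-1},e_{t-m},\dots,e_{t-1})$. On histories that are impossible under $\mathbb P$, define $q$ to be any fixed density.

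**Step 2: the auxiliary law.** Fix $\delta>0$ so small that $h'=he^{-\delta L}$ is a positive power of $n$. Under $R$, the process follows $\mathbb P$ until $\sigma=\min\{t:X_t>h'\}$. If $\sigma\le n/2$, it then draws four consecutive blocks of independent $e_t$:

1. $\lfloor L/\mu_+\rfloor$ draws from $r_+$;
2. $\lfloor2\delta L/\mu_+\rfloor$ draws from $r_+$ conditioned to be positive;
3. $\lfloor2\delta L/\mu_-\rfloor$ draws from $r_-$ conditioned to be positive;
4. $\lfloor L/\mu_-\rfloor$ draws from $r_-$.

All other steps follow $\mathbb P$.

We first check that $\sigma\le n/2$ with high probability. For $j=\lceil\log h'/M'(\kappa)\rceil$, Cramér's theorem gives
$$\mathbb P\Big(\prod_{i\le j}A(\varepsilon_i)>h'/\underline x\Big)=(h')^{-\kappa+o(1)}=n^{-1}e^{(\kappa\delta+o(1))L}.$$
There are $\lfloor n/(2j)\rfloor$ independent trials of this kind before time $n/2$, and a success takes $X$ above $h'$. This proves the claim. Moreover $\log X_\sigma=\log h'+o_P(L)$, since the largest of $n$ squared normal variables is $O_P(\log n)$.

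By the law of large numbers, $\log X$ moves linearly within each block, up to a uniform error $o_P(L)$. Its values at the ends of the four blocks are
$$2\log B-\delta L,\qquad 2\log B+\delta L,\qquad 2\log B-\delta L,\qquad \log h' .$$
So, with high probability, all steps are possible under $\mathbb P$, the returns in blocks 2 and 3 are positive, and one of them exceeds $Be^{\delta L/3}$. Blocks 1 and 4 contribute $o_P(B)$ to $S_n$. The other returns are martingale differences and contribute $O_P(\sqrt n)=o_P(B)$, by (EC.3). Therefore, with high probability under $R$,
$$E\text{ occurs}\quad\text{and}\quad\log\frac{dR}{d\mathbb P}\le L\Big(\sum_\pm\frac{K_\pm}{\mu_\pm}+C\delta\Big),\tag{EC.5}$$
where $C$ does not depend on $\delta$. The bound on $z_n$ follows from (EC.1) as $\delta\downarrow0$.

**Step 3: ascent and descent visit the same states.** Condition on the path up to $\sigma\le n/2$. Let $\mathcal T_+$ and $\mathcal T_-$ be the times in blocks 1 and 4 respectively, omitting the first $m$ times of each. Let $\Pi_\pm$ be the sum over $t\in\mathcal T_\pm$ of the laws of $\log(X_{t-m-1}/X_\sigma)$. We claim that
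$$\big\|\Pi_\pm-\mu_\pm^{-1}\mathrm{Leb}_{[0,L]}\big\|_{TV}=o(L).\tag{EC.6}$$

Each of these variables is a sum of independent copies of $\log A$ under $r_+$ and $r_-$, which are bounded and have densities. By Prokhorov's theorem, replacing each law by the normal law with the same mean and variance changes $\Pi_\pm$ by $o(L)$ in total variation.

The means form a progression with spacing $\mu_\pm$ that spans $[0,L]$ up to $O(1)$. Fix $s\in(0,1)$ and $j>0$. The normal laws with means within $j\sqrt L$ of $sL$ have variances $(c_\pm(s)+o(1))L$, with $c_\pm(s)>0$. Their densities at $sL$ therefore form a Riemann sum for a normal integral. Letting $j\to\infty$, the total density at $sL$ has lower limit at least $1/\mu_\pm$. The total mass is at most $L/\mu_\pm$, so Scheffé's argument gives (EC.6).

**Step 4: the cost of using one kernel.** Let $r_t$ be the conditional density of $e_t$ under $R$. Put
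$$\tilde q=\frac{q+\delta r_++\delta r_-}{1+2\delta},\qquad\Xi=\sum_{t\in\mathcal T_+\cup\mathcal T_-}\log\frac{r_t(e_t)}{\tilde q_t(e_t)}.$$
Each summand is at most $c_\delta=\log(2+1/\delta)$. For $e_1,\dots,e_{m+1}$ i.i.d. from $r_\pm$, let
$$d_\pm(y)=\mathbb E\log\frac{r_\pm(e_{m+1})}{\tilde q(e_{m+1}\mid X_\sigma e^y,e_1,\dots,e_m)}\in[0,c_\delta].$$
For every $y$, (EC.4) gives $\sum_\pm d_\pm(y)/\mu_\pm\ge\Delta$, where $\Delta=\mathcal I_m\sum_\pm1/\mu_\pm$.

For $t\in\mathcal T_\pm$, the draws $e_{t-m},\dots,e_t$ are independent of $X_{t-m-1}$. So (EC.6) yields, uniformly in $q$ and $X_\sigma$,
$$\mathbb E^R\Xi=\sum_\pm\int d_\pm\,d\Pi_\pm\ge\Delta L-o(L).$$
By (EC.2), $\Xi\ge(\Delta-\delta)L$ with probability bounded away from zero, uniformly in $q$ and large $n$.

Now remove the conditioning. The product of $q_t(e_t)/r_t(e_t)$ over $t\notin\mathcal T_+\cup\mathcal T_-$ has $R$-mean at most one, because membership in $\mathcal T_\pm$ is predictable. It is therefore at most $e^{\delta L}$, except with probability at most $e^{-\delta L}$. Also $q\le(1+2\delta)\tilde q$. Hence
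$$\log\frac{dR}{d\mathbb Q}\ge(\Delta-C\delta)L$$
with probability bounded away from zero. Intersect this event with (EC.5), apply (EC.1), and let $\delta\downarrow0$. $\square$

### EC.2.4. Upper bounds

We bound second moments by Lyapunov inequalities, a method due to Blanchet and Glynn (2008). For a bounded positive function $w$, put
$$M_w(s)=\mathbb E[w(\varepsilon_1)A^s],\qquad Z_t=\prod_{i\le t:\,X_{i-1}>h}w(\varepsilon_i).$$
Fix $\delta\in(0,1)$, and let $H=B^2e^{-\delta L}$ and $\tau=\min\{t:X_t>H\}$. Note that $\log(H/h)=(1-\delta+o(1))L$.

**Lemma EC.2.** *We have $\mathbb P(\tau\le n)\le CnH^{-\kappa}$, and $\mathbb P(E,\tau>n)$ decays faster than every power of $n$. If $M_w(\kappa)<1$, the following also hold for large $n$.*

*(i) If $0<s\le\kappa$ and $M_w(s)<1$, then $\mathbb E_xZ_t\le C(1+(x/h)^s)$ for all $t\le n$ and $x\ge\underline x$.*

*(ii) If $u>\kappa$ and $M_w(u)<1$, then $\mathbb E[Z_\tau(X_\tau/h)^u;\tau\le n]\le n^{o(1)}$.*

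*(iii) $\mathbb E[Z_n;E,\tau>n]$ decays faster than every power of $n$.*

*Proof.* For $0<s<\kappa$ we have $Px^s\le\varrho x^s+C$ with some $\varrho<1$. The mean value theorem gives $Px^\kappa\le x^\kappa+Cx^{\kappa-1}$ on $[\underline x,\infty)$. So for large $C_1$, the function $V_0=x^\kappa+C_1x^{\kappa-1}$ satisfies
$$PV_0\le V_0+C,\qquad x^\kappa\le V_0\le C_2x^\kappa .$$
Optional stopping gives the bound on $\mathbb P(\tau\le n)$.

Let $\Sigma=\sum_{t<n\wedge\tau}X_t$. By (EC.3), its mean from any starting point is at most some $\bar H=C(n+H)\ge H$, and each of its terms is at most $\bar H$. Markov's inequality and the strong Markov property give $\mathbb P(\Sigma>3j\bar H)\le2^{-j}$, as in Khas'minskii's lemma. The martingale $\exp(\lambda S_t-\frac12\lambda^2\sum_{i<t}X_i)$ then gives
$$\mathbb P(E,\tau>n)\le2^{-j}+\exp\{-B^2/(6j\bar H)\}.$$
Take $j=\lfloor B/\sqrt{\bar H}\rfloor$, which is at least a positive power of $n$.

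For the remaining claims, write $y=x/h$ and $Kg(x)=\mathbb E_x[Z_1g(X_1)]$. On $\{x\le h\}$ we have $K=P$. On $\{x>h\}$ we have $Kx^s=(M_w(s)+o(1))x^s$ uniformly, for each $s>0$.

(i) Let $g=\min(V_0/n,\,C_2y^s)$. For $x\le h$ we have $g=V_0/n$, so $Kg\le g+C/n$, and also $K1=1$. For $x>h$ we have $g\ge1$. There $K$ contracts both functions in the minimum by a factor $\varrho<1$, so $Kg\le\varrho g$.

With $C_3=(\sup w)/(1-\varrho)$, the function $V=1+C_3g$ therefore satisfies $KV\le(1+C/n)V$ everywhere. Iterating proves (i).

(ii) Take $s<\kappa$ close enough to $\kappa$ that $M_w(s)<1$, and let $V=C_4y^s+y^u$. For $x>h$ we have $KV\le V$. For $x\le h$ we have $Py^u\le Cy^u\le Cy^s$ and $Py^s\le\varrho y^s+Ch^{-s}$.

So for large $C_4$, $KV\le V+Ch^{-s}$ everywhere. Optional stopping and (i) give
$$\mathbb E[Z_{\tau\wedge n}V(X_{\tau\wedge n})]\le V(x_0)+Ch^{-s}\sum_{t<n}\mathbb EZ_t\le Cn^{1-s/\kappa}.$$
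Now let $s\uparrow\kappa$.

(iii) For small $\epsilon>0$, part (i) applies to $w^{1+\epsilon}$ with $s=\kappa$ and gives $\mathbb EZ_n^{1+\epsilon}\le C$. The claim follows from Hölder's inequality. $\square$

### EC.2.5. Proofs of Theorem 1 and Proposition 2

Apply Lemma EC.1 with $r_+=A^\kappa\varphi$ and $r_-=\varphi$, for which $K_+=\kappa\mu_+$ and $K_-=0$. This gives $\log z_n\ge-\kappa L-o(L)$. The first sentence of Lemma EC.2 gives the matching upper bound as $\delta\downarrow0$.

Next apply Lemma EC.1 with $m=0$ and the densities (2). By (3), $\Pr(J=+)=v$, so the minimizer in (EC.4) is $q^*$. Since $r_\pm q^*/\varphi^2=A^{u_\pm}$,
$$\mathcal C_0=\sum_\pm\frac1{\mu_\pm}\int r_\pm\log\frac{r_\pm q^*}{\varphi^2}=u_+-u_-=\kappa\gamma^* .$$
This proves the lower bound on $\inf_{\mathcal Q_0}G$.

For the sampler (4), the likelihood ratio is $Z_n$ with $w=1/D$, which is bounded because $A\ge b$. By Lemma 1, $M_w(u_\pm)=1$. Strict convexity gives $M_w<1$ on $(u_-,u_+)$, an interval that contains $\kappa$.

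Take $u_-<s<\kappa<u<u_+$. The strong Markov property and Lemma EC.2(i)–(ii) give
$$\mathbb E[Z_n;\tau\le n]\le C\,\mathbb E[Z_\tau(X_\tau/h)^s;\tau\le n]\le n^{o(1)}(H/h)^{-(u-s)}.$$
The remaining part of $G$ is negligible by (iii). Letting $s\downarrow u_-$, $u\uparrow u_+$ and $\delta\downarrow0$ proves Theorem 1.

In Proposition 2, the likelihood ratio is $Z_{\tau\wedge n}$ with $w=M(s)A^{-s}$. Here $M_w(\kappa)=M(s)M(\kappa-s)<1$ and $M_w(\kappa+s)=M(s)<1$. Parts (ii) and (iii) give $G\le n^{o(1)}(H/h)^{-(\kappa+s)}$, which is the stated bound. A diagonal argument gives the last assertion. $\square$

### EC.2.6. Proof of Theorem 2

Let $\iota(v)$ be the mutual information between a sign with prior $v$ and one draw from the corresponding density $r_\pm$. The function $\iota$ is concave, vanishes at $0$ and $1$, and is positive in between. We have $\mathcal I_m=\mathbb E\,\iota(\hat v)$, where $\hat v=\Pr(J=+\mid e_1,\dots,e_m)\in(0,1)$. Thus $\mathcal I_m>0$.

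(i) The lower bounds follow from Lemma 1, Theorem 1 and $\mathcal Q_0\subset\mathcal Q_m$. With $r_+=A^\kappa\varphi$ and $r_-=\varphi$, Lemma EC.1 gives
$$\kappa\gamma_m\le\mathcal C_m=2\kappa-\mathcal I_m\sum_\pm\frac1{\mu_\pm}<2\kappa .$$

(ii) Let $\kappa_0=1+\vartheta$. Since $A=1+a(\varepsilon_1^2-1)-\vartheta a^2$, Taylor's formula gives
$$a^{-2}\log M(s)\to s(s-\kappa_0)\quad\text{for every real }s.$$
By convexity the derivatives also converge, and $\kappa\to\kappa_0$.

Take $r_\pm=A^{s_\pm}\varphi/M(s_\pm)$ with $s_\pm=\kappa_0(1\pm\sqrt2)/2$. Then
$$\mu_\pm\sim\sqrt2\,\kappa_0a^2,\qquad K_++K_-\sim(s_+^2+s_-^2)a^2=\tfrac32\kappa_0^2a^2 .$$
Since $r_\pm\to\varphi$ and $m$ is fixed, $\hat v\to1/2$ in probability. Concavity gives $\iota(v)\ge2\min(v,1-v)\,\iota(1/2)$, so $\mathcal I_m\ge(1-o(1))\,\iota(1/2)$.

The inequality $(1+t)\log(1+t)+(1-t)\log(1-t)\ge t^2$ gives
$$\iota(1/2)\ge\frac14\int\frac{(r_+-r_-)^2}{r_++r_-}.$$
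Pointwise, $(r_+-r_-)/a\to\sqrt2\,\kappa_0(e^2-1)\varphi$. By Fatou's lemma, $\mathcal I_m\ge(1-o(1))\kappa_0^2a^2/2$. Hence
$$\limsup_{a\downarrow0}\kappa\gamma_m\le\limsup_{a\downarrow0}\mathcal C_m\le\frac{3\kappa_0^2-\kappa_0^2}{\sqrt2\,\kappa_0}=\sqrt2\,\kappa_0 .$$
Together with (i), this proves (ii). $\square$

## EC.3. Proof of Theorem 3

### EC.3.1. The variational problem

By homogeneity and Euler's identity, $U_0\asymp|x|^\nu$ and $|\nabla U_0|\asymp|x|^{\nu-1}$. For absolutely continuous $\phi:\mathbb R\to\mathbb R^d$ vanishing at $\pm\infty$, define
$$\mathcal A_\lambda(\phi)=\frac12\int\big(|\dot\phi|^2+\lambda|\nabla U_0(\phi)|^2\big),\qquad I_\lambda=\inf_\phi\frac{\mathcal A_\lambda(\phi)}{(\int f(\phi))^\beta},$$
where the infimum is over $\phi\ne0$ with finite $\mathcal A_\lambda$. The substitution $\phi(t)=\psi(\sqrt\lambda\,t)$ gives
$$I_\lambda=\lambda^{(1+\beta)/2}I_1.\tag{EC.7}$$

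We have $\mathcal A_1(\phi)\ge\int|\dot\phi\cdot\nabla U_0(\phi)|\ge2\sup U_0(\phi)$. Hence
$$\int f(\phi)\le C\sup|\phi|^{p-2\nu+2}\,\mathcal A_1(\phi)\le C\mathcal A_1(\phi)^{1/\beta},$$
and so $0<I_1<\infty$.

The infimum can be restricted to even $C^1$ paths with compact support. To see this, split a path at the time that halves $\int f(\phi)$, reflect the cheaper half, cut off the tails, and mollify. The ratio is invariant under $\phi\mapsto s\phi(s^{\nu-2}\,\cdot)$, so we may also prescribe the value of $\int f(\phi)$.

By (EC.7), it suffices to prove that $\log z_T\sim-I_1(cT)^\beta$, and that $\log\inf_{\mathcal D}G\sim-I_2(cT)^\beta$ with (5) attaining this rate.

### EC.3.2. Lower bounds

Let $\phi$ be even and $C^1$, supported in $[-j,j]$, with $\int f(\phi)>c$. Put $\Gamma=T^{1/(p+2-\nu)}$ and $\tau=\Gamma^{2-\nu}\le1$, so that $\Gamma^p\tau=T$ and $\Gamma^\nu=T^\beta$.

Let $\zeta$ be a standard Brownian motion on $[0,1]$ that afterwards has drift $-\zeta/2$. Then $\zeta_s$ is standard normal for all $s\ge1$. Under $R$, set
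$$X_{\tau s}=x_0+\Gamma\phi(s-j-1)+\sqrt\tau\,\zeta_s,\qquad0\le s\le2j+1,$$
and let $X$ follow the original dynamics afterwards.

This initial window contributes $T(\int f(\phi)+o_P(1))$ to $S_T$, and its endpoint is tight. The ergodic theorem therefore gives $R(E)\to1$.

Uniformly in the window, the drift under $R$ is $\Gamma^{\nu-1}(\dot\phi+o_P(1))$, and $\nabla U(X)=\Gamma^{\nu-1}(\nabla U_0(\phi)+o_P(1))$. Since $\int\dot\phi\cdot\nabla U_0(\phi)=0$, Girsanov's theorem gives
$$\log\frac{dR}{d\mathbb P}=T^\beta\big(\mathcal A_1(\phi)+o_P(1)\big).\tag{EC.8}$$
By (EC.1) and optimization over $\phi$, $\liminf T^{-\beta}\log z_T\ge-I_1c^\beta$.

Now let $\mathbb Q\in\mathcal D$ have drift $g$, and put $\tilde g_s=\Gamma^{1-\nu}g(X_{\tau(s+j+1)})$ for $|s|\le j$. Since $\phi$ is even, $\tilde g_s$ and $\tilde g_{-s}$ have the same law under $R$, while $\dot\phi(-s)=-\dot\phi(s)$. Define
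$$\Xi=\int_{-j}^j\min\big\{|\dot\phi(s)-\tilde g_s|^2,\ 2|\dot\phi(s)|^2\big\}\,ds\le2\|\dot\phi\|_2^2 .$$
For all vectors $x$ and $y$, the parallelogram law gives
$$\min\{|x-y|^2,2|x|^2\}+\min\{|x+y|^2,2|x|^2\}\ge2|x|^2 .$$
Pairing $s$ with $-s$ yields $\mathbb E^R\Xi\ge\|\dot\phi\|_2^2$. By (EC.2), for $0<\epsilon<1$ we have $\Xi\ge(1-\epsilon)\|\dot\phi\|_2^2$ with probability at least $\epsilon/2$.

Let $\xi_t$ be the drift under $R$ minus $g(X_t)$, and let $W^R$ be the driving Brownian motion under $R$. The triangle inequality gives $\int_0^T|\xi|^2\ge T^\beta(\Xi-o_P(1))$, with an error that does not depend on $g$. Apply Markov's inequality to the supermartingale $\exp(-\epsilon\int\xi\cdot dW^R-\frac12\epsilon^2\int|\xi|^2)$. Except with probability $e^{-\epsilon^2T^\beta}$, we obtain
$$\log\frac{dR}{d\mathbb Q}=\int_0^T\xi\cdot dW^R+\frac12\int_0^T|\xi|^2\ge\frac{1-\epsilon}2\int_0^T|\xi|^2-\epsilon T^\beta .$$
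Combine these bounds with (EC.8) and (EC.1), and let $\epsilon\downarrow0$:
$$\liminf T^{-\beta}\log\inf_{\mathcal D}G\ge-2\mathcal A_1(\phi)+\tfrac12\|\dot\phi\|_2^2=-\mathcal A_2(\phi).$$
Optimizing over $\phi$ gives the lower bound $-I_2c^\beta$.

### EC.3.3. Upper bounds

We follow the isoperimetric approach to Gaussian large deviations (see Ledoux 1996). Fix $\epsilon\in(0,1/4)$ and write $\ell=\log T$. All $o(1)$ terms below are deterministic.

Let $F$ be the set of driving paths whose solution satisfies
$$\sup_{t\le T}|X_t|\le\ell,\qquad S_T\le(\pi(f)+\epsilon)T .$$
The solution depends continuously on the driving path, so $F$ is closed. Its probability tends to one. For the second condition this is the ergodic theorem. For the first, use that the generator applied to $e^{s|x|^2}$ is bounded above for small $s>0$.

Let $N$ be as in Borell's inequality, and let $w$ attain the minimum. Let $X^0$ be the solution driven by $W-w$, and put $y=X-X^0$. Then
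$$\dot w=\dot y+\nabla U(X^0+y)-\nabla U(X^0),\qquad y_0=0,\tag{EC.9}$$
and strong convexity gives $\int_0^T|y|^2\le CN$. Define
$$O=\{t:U_0(y_t)>\ell^{2\nu}/2\},\qquad\phi_t=(1-\ell^3/|y_t|)_+\,y_t .$$

*The cost of the noise.* On $O$ we have $|X^0|=o(1)|y|$. So there the right side of (EC.9) differs from $\dot y+\nabla U_0(y)$ by at most $o(1)|\nabla U_0(y)|$. By the chain rule,
$$\frac12\int_O|\dot y+\nabla U_0(y)|^2=\frac12\int_O\big(|\dot y|^2+|\nabla U_0(y)|^2\big)+\big(U_0(y_T)-\ell^{2\nu}/2\big)_+ .\tag{EC.10}$$
The triangle inequality in $L^2(O)$ now shows that (EC.10) is at most $(1+o(1))N/2$.

The map $y\mapsto\phi$ is a 1-Lipschitz radial contraction, and $\phi_t\ne0$ implies $U_0(y_t)\ge\ell^{3\nu}/C$. Hence
$$\frac N2\ge(1-o(1))\Big[\frac12\int_0^T\big(|\dot\phi|^2+|\nabla U_0(\phi)|^2\big)+U_0(\phi_T)\Big].\tag{EC.11}$$

*The likelihood ratio.* Let $Z=d\mathbb P/d\mathbb Q$ for the drift (5). Put
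$$\Psi(x)=\int_{-\infty}^{U(x)}\big(1-\chi(s/\ell^{2\nu})\big)\,ds\ge\big(U(x)-2\ell^{2\nu}\big)_+ .$$
For large $T$ we have $\Psi(x_0)=0$. With $\chi$ evaluated at $U/\ell^{2\nu}$, the formulas of Girsanov and Itô give
$$-\log Z=\Psi(X_T)+\frac12\int_0^T\big[(1-\chi^2)|\nabla U|^2-\Delta\Psi\big](X_t)\,dt .$$

By homogeneity, $|\Delta\Psi|\le C\ell^{-2\nu}|\nabla U|^2\mathbf 1_{\{U>\ell^{2\nu}\}}$. Also $U(X_t)>\ell^{2\nu}$ implies $t\in O$. By the bound on (EC.10), the Laplacian term is therefore at most $o(1)N$ in absolute value. Where $\phi_t\ne0$, we have $\chi=0$ and $|X_t-y_t|=o(1)|y_t|$. Thus
$$-\log Z\ge(1-o(1))\Big[\frac12\int_0^T|\nabla U_0(\phi)|^2+U_0(\phi_T)\Big]-o(1)N.\tag{EC.12}$$

*Closing the excursion.* Extend $\phi$ by zero for $t<0$, and by the flow $\dot\phi=-\sqrt\lambda\,\nabla U_0(\phi)$ for $t>T$. The extension adds $\sqrt\lambda\,U_0(\phi_T)$ to $\mathcal A_\lambda$.

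Write $Z^{(1)}=1$ and $Z^{(2)}=Z$. Since $\sqrt\lambda\le\lambda$, inequalities (EC.11) and (EC.12) give, for $\lambda\in\{1,2\}$ and large $T$,
$$(1-\epsilon)\frac N2-\log Z^{(\lambda)}\ge\max\Big\{\frac N4,\ (1-2\epsilon)I_\lambda\Big(\int_0^Tf(\phi)\Big)^\beta\Big\}.\tag{EC.13}$$

*The area.* Where $|y|>\ell^4$, we have $f(X)=(1+o(1))f(\phi)$. Elsewhere, homogeneity and $p>2$ give
$$f(X)\le(1+\epsilon)f(X^0)+C_\epsilon|y|^p\le(1+\epsilon)f(X^0)+C_\epsilon\ell^{4(p-2)}|y|^2 .$$
Suppose that $E$ occurs and $N\le4I_\lambda(cT)^\beta$. The last term then integrates to $o(T)$, so $\int_0^Tf(\phi)\ge(c-C\epsilon)T$ for large $T$, with $C$ independent of $\epsilon$.

Whatever the value of $N$, the right side of (EC.13) is therefore at least $(1-C\epsilon)I_\lambda(cT)^\beta$ on $E$. Borell's inequality gives
$$\mathbb E\big[\mathbf 1_EZ^{(\lambda)}\big]\le\epsilon^{-1}\exp\big\{-(1-C\epsilon)I_\lambda(cT)^\beta\big\}.$$
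For $\lambda=1$ the left side is $z_T$, and for $\lambda=2$ it is the second moment under (5). Letting $\epsilon\downarrow0$ matches the lower bounds and proves the theorem with $I=I_1$. $\square$
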